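\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\NM}{N_{\mathrm M}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\artanh}{artanh}

\title{Additive bounds on the dimension of\\ positive Markov realizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Positive realizations in Markov form can be computed by linear programming, but the dimension they require is not known in advance. We bound this dimension for every transfer function that has a positive dominant pole and admits such a realization. When the dominant pole is unique, the bound is a sum over the poles, whereas the previous bound is a product and requires special rational pole angles. If the other poles keep given margins in magnitude from the dominant pole and in angle from the positive axis, the bound is linear in the system order and is worst-case optimal for the Markov form, up to an absolute constant. We also prove lower bounds for individual systems and, for rational angles, find the best bound that depends on the pole magnitudes only through their ordering.
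\end{abstract}

\section{Introduction}\label{sec:intro}
Models of populations, compartments and charge-routing circuits have state variables that cannot become negative. In discrete time, such models are described by state-space matrices with non-negative entries, and a description of this kind is called a positive realization of the transfer function~\cite{farinabook,tutorial}.

It is known which transfer functions have a positive realization~\cite{existence}. Much less is known about the smallest possible dimension $N^\star$, which may far exceed the system order $n$~\cite{survey}. Upper bounds and constructions under various assumptions are given in~\cite{hadjicostis,cjm,upper}, and deciding whether $N^\star=n$ was recently shown to be complete for the existential theory of the reals~\cite{liu}. This motivates the use of structured realizations whose dimension is easier to minimize.

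Taghavian and Sj\"olund~\cite{source} showed that the Markov form is such a structure: its minimum dimension $\NM\geq N^\star$ can be found by linear programming. Their main theorem concerns externally positive systems with a dominant pole at $1$. Suppose the poles in the closed upper half-plane, sorted by decreasing magnitude, have angles $2\pi l_k/m_k$ in lowest terms, where $k=1,\dots,n_p$ and $m_1=1$. Then \cite[Theorem~1]{source} states that
\begin{equation}\label{eq:product}
m_k\nmid m_1m_2\cdots m_{k-1}\ \text{ for all }k\geq2
\quad\Longrightarrow\quad
\NM\leq m_1m_2\cdots m_{n_p}.
\end{equation}
The hypothesis excludes irrational multiples of $\pi$ and repeated non-zero poles. It also forces the $m_k$ to be distinct, so the bound is never below $n_p!$.

Whether $\NM$ is finite at all is a classical question on linear recursions. It was answered by Roitman and Rubinstein~\cite{rr}, with a correction by Benvenuti and Farina~\cite{bf}; see also Handelman~\cite{handelman}. Kirkland~\cite{kirkland} described where a single eigenvalue of a stochastic companion matrix of given size can lie. To our knowledge, the order of growth of $\NM$ for systems with many poles has not been determined.

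In this paper, we replace the product in (\ref{eq:product}) by a sum and remove the arithmetic hypothesis. If an externally positive system of order $n\geq 2$ has the pole $p_1=1$, and its other poles lie in the open unit disk but not in $[0,1)$, then
\begin{equation}\label{eq:sum}
N^\star\leq\NM\leq\sum_{k:\,\arg p_k>0}\left\lceil\frac{\pi}{\arg p_k}\right\rceil
+3\sum_{k=2}^n\frac{1+|p_k|}{1-|p_k|}.
\end{equation}
Theorem~\ref{thm:main} gives this bound in a form that also allows several dominant poles and poles at the origin, and so covers every system with $p_1=1$ and $\NM<\infty$. Among systems of order $n\geq3$ with $0<|p_k|\leq r<1$ and $|\arg p_k|\geq\theta>0$ for $k\geq2$, we show that the largest $\NM$ is between $1/10$ and $3$ times
\[
(n-1)\left(\frac{\pi}{\theta}+\frac{1+r}{1-r}\right).
\]
For fixed $r$ and large $n$, we also determine $\NM$ for each individual system in this class within a factor $2+o(1)$, in terms of a group delay and the least degree of a polynomial multiple with non-negative coefficients. Finally, since (\ref{eq:sum}) grows as the poles approach the unit circle, we sharpen (\ref{eq:product}) itself by replacing both products by least common multiples. Our lower bounds concern $\NM$ and are not claimed for $N^\star$.

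Section~\ref{sec:prelim} sets out the assumptions, and Section~\ref{sec:markov} reduces the problem to a single dominant pole. The main bounds are proved in Section~\ref{sec:dimension} and their worst-case sharpness in Section~\ref{sec:worst}. Section~\ref{sec:rational} returns to rational angles, and Section~\ref{sec:conc} concludes.

\section*{Notation}
Arguments of complex numbers are taken in $(-\pi,\pi]$ and logarithms are natural. We write $x^+=\max\{x,0\}$, and $\|v\|_1=\sum_{t\geq0}|v_t|$ for a sequence $v=(v_t)_{t\geq0}$. The symbol $\mid$ denotes divisibility of integers or polynomials, and $\lcm$ is the least common multiple. Roots and poles are listed with multiplicity. A polynomial has decreasing coefficients if, starting from the leading term, no coefficient exceeds the one before it.

\section{Preliminaries}\label{sec:prelim}
We consider real, strictly proper transfer functions
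\begin{equation}\label{eq:H}
H(z)=\frac{B(z)}{A(z)}=\sum_{t\geq1}h_tz^{-t},\qquad A(z)=\prod_{k=1}^n(z-p_k),
\end{equation}
where $A$ and $B$ are coprime and $|p_1|\geq\dots\geq|p_n|$. The poles of largest magnitude are called dominant. As in~\cite{source}, the following is assumed throughout.

\begin{assumption}\label{ass:H}
The system is externally positive, that is, $h_t\geq0$ for all $t\geq1$, and $p_1=1$.
\end{assumption}

External positivity is necessary for a positive realization. Unless all poles are zero, it implies that some dominant pole is positive, and rescaling $z$ moves that pole to $1$ without changing any realization dimension.

In examples it will be enough to specify the poles. Indeed, let $\hat A$ be a non-constant monic real polynomial with $\hat A(1)\neq0$ whose roots lie in the closed unit disk, those on the circle being simple. The impulse response of $1/\hat A$ is bounded. Hence $K/(z-1)+1/\hat A(z)$ satisfies Assumption~\ref{ass:H} for large $K$, and its denominator is $(z-1)\hat A(z)$.

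\subsection{Two classical inequalities}
We use the following results without proof. Neither is needed for Theorem~\ref{thm:main}.

\emph{Spijker's inequality}~\cite{spijker}. If $f$ is a quotient of two polynomials of degree at most $\ell$ and has no poles on a circle $\Gamma$, then
\begin{equation}\label{eq:spijker}
\int_\Gamma|f'(w)|\,|\mathrm dw|\leq2\pi\ell\max_\Gamma|f|.
\end{equation}

\emph{Obrechkoff's inequality}~\cite{obrechkoff}, see also \cite[(1.3)]{be}. A polynomial of degree $d$ with non-negative coefficients has at most $2\alpha d/\pi$ non-zero roots in the sector $|\arg z|\leq\alpha$, for $0<\alpha\leq\pi/2$. For larger $\alpha$ the statement holds trivially.

\section{Positive Markov realizations}\label{sec:markov}
Every monic real multiple
\begin{equation}\label{eq:F}
F(z)=z^N-c_1z^{N-1}-\dots-c_N
\end{equation}
of $A(z)$ gives a realization of (\ref{eq:H}) in Markov form, with the state, input and output matrices
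\[
\begin{bmatrix}
0&\cdots&0&c_N\\
1&\cdots&0&c_{N-1}\\
\vdots&\ddots&\vdots&\vdots\\
0&\cdots&1&c_1
\end{bmatrix},\qquad
\begin{bmatrix}1\\0\\\vdots\\0\end{bmatrix},\qquad
\begin{bmatrix}h_1&h_2&\cdots&h_N\end{bmatrix}.
\]
This realization is positive exactly when all $c_k\geq0$. For fixed $N$, these are linear constraints on the coefficients of $F/A$, and they form the linear program of~\cite{source}.

We call a multiple of $A$ of the form (\ref{eq:F}) with all $c_k\geq0$ a \emph{certificate} for $A$. Thus $\NM$ is the least degree of a certificate, and $\NM=\infty$ if there is none. Multiplying a certificate by $z$ gives another one, so the linear program is feasible precisely for $N\geq\NM$. Since $A(1)=0$, every certificate satisfies
\begin{equation}\label{eq:simplex}
c_1+\dots+c_N=1.
\end{equation}

The known criterion for $\NM<\infty$~\cite{rr,bf} consists of two conditions:
\begin{itemize}
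\item[(C1)] The poles on the unit circle are simple and are roots of unity.
\item[(C2)] No pole $p$ has $p^L\in(0,1)$, where $L$ is the least common multiple of the orders of these roots of unity.
\end{itemize}
Our proofs recover this criterion and do not rely on it.

Under (C1) and (C2), let $n_0$ be the number of poles at the origin, and define the monic real polynomial $R$ as follows. Its roots are the numbers $\lambda=p^L$, where $p$ is a pole with $0<|p|<1$. The multiplicity of $\lambda$ is the largest multiplicity of a pole $p$ with $p^L=\lambda$. Let $\nu=\nu(R)$ be the least degree of a certificate for $(z-1)R(z)$.

\begin{lemma}\label{lem:reduction}
If $\NM<\infty$, then (C1) and (C2) hold. If (C1) and (C2) hold, then
\begin{equation}\label{eq:reduction}
\NM=n_0+L\nu .
\end{equation}
\end{lemma}
\begin{proof}
Division by $z^{n_0}$ maps the certificates for $A$ bijectively onto those for $A/z^{n_0}$, so we may assume $n_0=0$. Let $F$ be a certificate of least degree. Then $c_N>0$, since otherwise $F/z$ would be a certificate.

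If $p$ is a pole with $|p|=1$, then $\sum_kc_kp^{-k}=1$. By (\ref{eq:simplex}), this forces $p^k=1$ whenever $c_k>0$. Hence $p$ is a root of unity, and $L\mid k$ whenever $c_k>0$. In particular $L\mid N$, so $F(z)=G(z^L)$, where $G$ also has the form (\ref{eq:F}) with non-negative $c_k$. The function $G(x)/x^{N/L}$ has a positive derivative for $x>0$. Therefore $1$ is the only positive root of $G$, and it is simple.

For any polynomial $G$, the multiplicity of $p\neq0$ as a root of $G(z^L)$ equals the multiplicity of $p^L$ as a root of $G$. This gives (C1) and (C2). It also shows that, under these conditions, $A(z)\mid G(z^L)$ if and only if $(z-1)R(z)\mid G(z)$. Both inequalities in (\ref{eq:reduction}) follow.
\end{proof}

For the systems in (\ref{eq:sum}) we simply have $L=1$, $n_0=0$, $A(z)=(z-1)R(z)$ and $\NM=\nu$. If $R=1$, then $\nu=1$ and $\NM=n_0+L$.

\section{The dimension of positive Markov realizations}\label{sec:dimension}
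In this section, (C1) and (C2) hold and $R$ has degree $\ell\geq1$. We write its roots as
\[
\lambda_j=r_je^{i\theta_j},\qquad 0<r_j<1,\quad 0<|\theta_j|\leq\pi,\quad j=1,\dots,\ell,
\]
and put $\delta_j=\log(1/r_j)$. The main bound involves the sums
\begin{equation}\label{eq:DT}
D=\sum_{j:\,\theta_j>0}\left\lceil\frac{\pi}{\theta_j}\right\rceil,\qquad
T=\sum_{j=1}^\ell\kappa_j,\qquad\text{where }\ \kappa_j=\frac{1+r_j}{1-r_j}=\coth\frac{\delta_j}{2}.
\end{equation}
A negative root contributes $1$ to $D$, and a conjugate pair contributes $\lceil\pi/\theta_j\rceil\leq2\pi/\theta_j$. Hence
\begin{equation}\label{eq:Dsum}
D\leq\sum_{j=1}^\ell\frac{\pi}{|\theta_j|}.
\end{equation}
We also need the group delay of the all-pass filter with the poles $\lambda_j$, which is
\begin{equation}\label{eq:g}
g(\omega)=\sum_{j=1}^\ell g_j(\omega),\qquad
g_j(\omega)=\frac{1-r_j^2}{|e^{i\omega}-\lambda_j|^2}=\frac{\sinh\delta_j}{\cosh\delta_j-\cos(\omega-\theta_j)},
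\end{equation}
and the numbers
\[
\tau=\max_\omega g(\omega),\qquad\kappa=\max_j\kappa_j,\qquad\sigma=(\tau\kappa^2)^{1/3}.
\]
Each $g_j$ is positive, with mean $1$ and maximum $\kappa_j$. Together with $\coth x\geq1/x$ for $x>0$, this gives
\begin{equation}\label{eq:order}
1\leq\kappa\leq\sigma\leq\tau\leq T,\qquad\ell\leq\tau,\qquad\delta_j\geq2/\kappa .
\end{equation}

We bound $\nu$ by asking how late a free response with the modes $\lambda_j$ can reach its maximum. A multiple of $R$ with non-negative coefficients turns an upper bound on the response into a bound on its absolute values. This device goes back to Tur\'an's one-sided estimates for power sums~\cite{turan}. We then show that the response must decay once the delay $\tau$ has passed.

The first lemma provides the multiple. The degree $\lceil\pi/\theta\rceil$ for a conjugate pair is classical; see~\cite{dancs} and \cite[Theorem~2.2]{kk}.

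\begin{lemma}\label{lem:multiple}
The polynomial $R$ has a multiple $P$ of degree $D$ with non-negative coefficients such that $D-P'(1)/P(1)\leq T$.
\end{lemma}
\begin{proof}
To a negative root $-r$ we assign the factor $z+r$. To a pair $re^{\pm i\theta}$ with $0<\theta<\pi$ we assign
\[
z^m-r^{m-1}\frac{\sin m\theta}{\sin\theta}\,z+r^m\frac{\sin(m-1)\theta}{\sin\theta},\qquad m=\lceil\pi/\theta\rceil .
\]
Substitution shows that this factor vanishes at $re^{\pm i\theta}$. Its coefficients are non-negative because $0<(m-1)\theta<\pi\leq m\theta<2\pi$. Let $P$ be the product of all the factors.

The quantity $\mu(P)=\deg P-P'(1)/P(1)$ is additive over products. For a factor of degree $1$ or $2$, it is at most the degree, and hence at most the sum of $\kappa_j$ over the corresponding roots. If $m\geq3$, then $\theta<\pi/2$, and both $m\theta$ and $(m-1)\theta$ are within $\theta$ of $\pi$. The two lower coefficients are then at most $r^{m-1}$ and $r^m$, so the factor has
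\[
\mu\leq(m-1)r^{m-1}+mr^m\leq\frac{2}{1-r}\leq2\,\frac{1+r}{1-r}.
\]
Adding these bounds gives $\mu(P)\leq T$.
\end{proof}

Let $\mathcal V$ be the space of real sequences $(v_t)_{t\geq0}$ that satisfy the linear recursion with characteristic polynomial $R$. It is invariant under shifts. Each $v\in\mathcal V$ satisfies $\sum_te^{\eta t}|v_t|<\infty$ for $\eta<\min_j\delta_j$, and
\begin{equation}\label{eq:annihilate}
\sum_k\alpha_kv_{t+k}=0\quad(t\geq0)\qquad\text{whenever }R(z)\mid\sum_k\alpha_kz^k .
\end{equation}
We call $t$ a \emph{peak time} if some $v\in\mathcal V$ has $v_t=1$ and $v_s\leq1$ for all $s\geq0$.

\begin{lemma}\label{lem:dual}
If every peak time $t$ satisfies $t+1\leq M$, then $\nu\leq M$.
\end{lemma}
\begin{proof}
Suppose $v\in\mathcal V$ has no positive term. By Lemma~\ref{lem:multiple} and (\ref{eq:annihilate}), $v_t=0$ for $t\geq D$. Since $R(0)\neq0$, the recursion can be run backwards, and $v=0$. So every non-zero $v\in\mathcal V$ has a positive term. As it tends to zero, it has a positive maximum, which occurs at a peak time. With $N=\lfloor M\rfloor\geq1$, we obtain
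\[
v_N\leq\max_{0\leq t<N}v_t\qquad\text{for all }v\in\mathcal V .
\]
Let $x_t$ be the class of $z^t$ in the vector space $\mathbb R[z]/(R)$. For every linear functional $f$ on this space, the sequence $f(x_t)$ belongs to $\mathcal V$. Hence no functional strictly separates $x_N$ from the convex hull of $x_0,\dots,x_{N-1}$. It follows that $x_N=\sum_{k=1}^Nc_kx_{N-k}$, with $c_k\geq0$ summing to $1$. The polynomial (\ref{eq:F}) is then divisible by $R$ and vanishes at $1$. Since $R(1)\neq0$, it is a certificate for $(z-1)R$.
\end{proof}

The next lemma controls the negative part of a response by its positive part.

\begin{lemma}\label{lem:balance}
Let $P$ be a non-zero multiple of $R$ of degree $m$ with non-negative coefficients. Let $v\in\mathcal V$ satisfy $v_t\leq1$ for all $t$, and put $u_t=v_{t+m}$. Then
\begin{align}
\|u\|_1&\leq m-\frac{P'(1)}{P(1)}+2\sum_{t\geq0}u_t^+,\label{eq:bal0}\\
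\|u\|_1&\leq\frac1\eta+2\sum_{t\geq0}e^{\eta t}u_t^+\qquad\text{for }0<\eta<\min_j\delta_j .\label{eq:bal1}
\end{align}
\end{lemma}
\begin{proof}
Write $P(z)=\sum_k\alpha_kz^k$ and let $0\leq\eta<\min_j\delta_j$. Multiply (\ref{eq:annihilate}) by $e^{\eta(t-m)}/P(e^{-\eta})$ and sum over $t\geq0$. This gives
\[
\sum_{s\geq0}e^{\eta(s-m)}\gamma_sv_s=0,\qquad
\gamma_s=\frac{1}{P(e^{-\eta})}\sum_{k\leq s}\alpha_ke^{-\eta k}.
\]
Here $0\leq\gamma_s\leq1$, and $\gamma_s=1$ for $s\geq m$. Since $v_s\leq1$, we get
\[
-\sum_{t\geq0}e^{\eta t}u_t\leq\sum_{s=0}^{m-1}e^{\eta(s-m)}\gamma_s .
\]
For $\eta=0$, the right side equals $\sum_k(m-k)\alpha_k/P(1)=m-P'(1)/P(1)$. For $\eta>0$, it is at most $1/(e^\eta-1)\leq1/\eta$. Both claims now follow from $|u_t|\leq e^{\eta t}(2u_t^+-u_t)$.
\end{proof}

We now estimate the decay. Phase analysis and contour shifts are standard tools for the coefficients of Blaschke products; see, for example,~\cite{bfz,baratchart}. The use of (\ref{eq:spijker}) follows the proof of the Kreiss matrix theorem in~\cite{lt,spijker}.

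\begin{lemma}\label{lem:decay}
If $v\in\mathcal V$ and $t+1>\tau$, then
\begin{align}
|v_t|&\leq\frac{T}{\pi(t+1-\tau)^2}\,\|v\|_1,\label{eq:dec0}\\
|v_t|&\leq\frac{e^{1/8}\ell}{\tau}\exp\left(-\frac{t+1-\tau}{2\sigma}\right)\|v\|_1 .\label{eq:dec1}
\end{align}
\end{lemma}
\begin{proof}
The recursion gives $V(w):=\sum_tv_tw^t=U(w)/\prod_j(1-\lambda_jw)$, where $U$ is a polynomial of degree less than $\ell$. Since $R$ is real, we can write
\[
V=\Phi W,\qquad\Phi(w)=\prod_{j=1}^\ell\frac{w-\lambda_j}{1-\bar\lambda_jw},\qquad
W(w)=\frac{U(w)}{R(w)}=\sum_{k\geq1}W_kw^{-k}.
\]
The last series converges absolutely for $|w|\geq1$. On the unit circle, $\Phi(e^{i\omega})=e^{i\varphi(\omega)}$ with $\varphi'=g$, and so $|W|=|V|\leq\|v\|_1$ there. The maximum principle for $wW(w)$ outside the disk gives
\begin{equation}\label{eq:W}
|wW(w)|\leq\|v\|_1\qquad(|w|\geq1).
\end{equation}

To prove (\ref{eq:dec0}), let $m>\tau$ be an integer. Integration by parts, in which the boundary terms cancel by periodicity, yields
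\[
\int_0^{2\pi}e^{i(\varphi-m\omega)}\dd\omega
=-i\int_0^{2\pi}\frac{g'}{(m-g)^2}\,e^{i(\varphi-m\omega)}\dd\omega .
\]
We apply this with $m=t+k$ to each term of $v_t=\frac1{2\pi}\sum_{k\geq1}W_k\int_0^{2\pi}e^{i(\varphi-(t+k)\omega)}\dd\omega$ and obtain
\[
|v_t|\leq\frac1{2\pi}\int_0^{2\pi}|g'(\omega)|\,|S(\omega)|\dd\omega,\qquad
S(\omega)=\sum_{k\geq1}\frac{W_ke^{-ik\omega}}{(t+k-g(\omega))^2}.
\]
Using $x^{-2}=\int_0^\infty se^{-xs}\dd s$ and then (\ref{eq:W}), we find
\[
|S(\omega)|=\left|\int_0^\infty se^{-(t-g(\omega))s}\,W(e^{s+i\omega})\dd s\right|
\leq\frac{\|v\|_1}{(t+1-\tau)^2}.
\]
Each $g_j$ rises once and falls once per period, so $\int_0^{2\pi}|g'|\dd\omega\leq2T$. This proves (\ref{eq:dec0}).

To prove (\ref{eq:dec1}), put $s=1/(2\sigma)$. By (\ref{eq:order}), $\kappa s\leq1/2$ and $s<\delta_j$ for all $j$. For $w=e^{s+i\omega}$ we have
\[
\left|\frac{w-\lambda_j}{1-\bar\lambda_jw}\right|^2
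=\frac{\cosh(\delta_j+s)-\cos(\omega-\theta_j)}{\cosh(\delta_j-s)-\cos(\omega-\theta_j)}
=\frac{1+y_j}{1-y_j},
\]
where
\[
0\leq y_j=\frac{\sinh\delta_j\sinh s}{\cosh\delta_j\cosh s-\cos(\omega-\theta_j)}
\leq g_j(\omega)\sinh s\leq\frac{g_j(\omega)}{\kappa}\sinh(\kappa s).
\]
The function $(\artanh(\sinh x)-x)/x^3$ has non-negative Taylor coefficients and is less than $1$ at $x=1/2$. Hence $\artanh(\sinh x)\leq x+x^3$ on $[0,1/2]$. As $\artanh$ is convex on $[0,1)$ and $g_j\leq\kappa$, it follows that
\[
\log|\Phi(w)|=\sum_j\artanh y_j\leq\frac{g(\omega)}{\kappa}(\kappa s+\kappa^3s^3)\leq\tau s+\frac18 .
\]
By (\ref{eq:W}), the function $f(w)=wV(w)$ therefore satisfies $|f|\leq e^{\tau s+1/8}\|v\|_1$ on the circle $|w|=e^s$. It has no poles on or inside this circle, and its numerator and denominator have degree at most $\ell$. Cauchy's formula for the coefficient of $w^t$ in $f'$, together with (\ref{eq:spijker}), gives
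\[
(t+1)|v_t|\leq e^{-(t+1)s}\,\ell\,e^{\tau s+1/8}\|v\|_1 .
\]
Since $t+1>\tau$, this proves (\ref{eq:dec1}).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $H(z)$ satisfy Assumption~\ref{ass:H}, (C1) and (C2), with $\ell\geq1$. Then $\nu\leq D+\tau+2T$. In particular,
\begin{equation}\label{eq:main}
N^\star\leq\NM\leq n_0+L\left(\sum_{j:\,\theta_j>0}\left\lceil\frac{\pi}{\theta_j}\right\rceil+3\sum_{j=1}^\ell\frac{1+r_j}{1-r_j}\right).
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:dual}, it suffices to show that $t_*+1\leq D+\tau+2T$ for every peak time $t_*$. We may assume $t_*\geq D$. Take $v\in\mathcal V$ with $v_t\leq v_{t_*}=1$ for all $t$, and define
\[
u_t=v_{t+D},\qquad E=\sqrt{T\|u\|_1/\pi}>0 .
\]
Applying (\ref{eq:dec0}) to $u$ and using $u_t\leq1$, we get $u_t^+\leq\psi(t+1)$ for all $t\geq0$, where
\[
\psi(x)=\begin{cases}1,&x\leq\tau+E,\\ E^2/(x-\tau)^2,&x>\tau+E.\end{cases}
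\]
Since $u_{t_*-D}=1$, this implies
\begin{equation}\label{eq:peak}
t_*+1\leq D+\tau+E .
\end{equation}

It remains to bound $E$. As $\psi$ is non-increasing, $\sum_tu_t^+\leq\int_0^\infty\psi(x)\dd x=\tau+2E$. Inequality (\ref{eq:bal0}), with the polynomial of Lemma~\ref{lem:multiple}, now gives
\[
\frac{\pi E^2}{T}=\|u\|_1\leq T+2\tau+4E\leq3T+4E .
\]
Thus $x=E/T$ satisfies $\pi x^2\leq3+4x$, which forces $x<2$. Substituting $E<2T$ in (\ref{eq:peak}) proves the bound on $\nu$. Lemma~\ref{lem:reduction} and $\tau\leq T$ give (\ref{eq:main}).
\end{proof}

The only systems satisfying Assumption~\ref{ass:H} that the theorem omits have either $\NM=\infty$ or $\NM=n_0+L$, by Lemma~\ref{lem:reduction}. Taking $L=1$ and $n_0=0$ gives (\ref{eq:sum}).

\subsection{Two-sided bounds for individual systems}
Let $d$ be the least degree of a non-zero multiple of $R$ with non-negative coefficients, a quantity studied in~\cite{kk}. By Lemma~\ref{lem:multiple}, $\ell\leq d\leq D$, with equality throughout when all $\lambda_j$ lie in the closed left half-plane. The following theorem bounds $\nu$ from both sides in terms of $d$ and $\tau$.

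\begin{theorem}\label{thm:two}
Under the hypotheses of Theorem~\ref{thm:main},
\begin{equation}\label{eq:two}
\max\{d+1,\ \tau-2\sigma\}\leq\nu\leq d+\tau+4\sigma\log(24\ell).
\end{equation}
If $\tau\geq2\kappa$, then also $\nu\geq\tau/7$.
\end{theorem}
\begin{proof}
We begin with the upper bound. By Lemma~\ref{lem:dual}, we need only consider a peak time $t_*\geq d$. Take $v\in\mathcal V$ with $v_t\leq v_{t_*}=1$ for all $t$, and define
\[
u_t=v_{t+d},\qquad Y=\max\{1,\ e^{1/8}\ell\|u\|_1/\tau\},\qquad E=2\sigma\log Y .
\]
By (\ref{eq:dec1}), $u_t^+\leq\psi(t+1)$, where now $\psi(x)=\min\{1,e^{-(x-\tau-E)/(2\sigma)}\}$. Hence $t_*+1\leq d+\tau+E$.

Choose $\eta=1/(4\tau)$. By (\ref{eq:order}), $\eta<\min_j\delta_j$ and $1/(2\sigma)-\eta\geq\eta$. Therefore
\[
\sum_{t\geq0}e^{\eta t}u_t^+\leq\int_0^\infty e^{\eta x}\psi(x)\dd x\leq\frac{2e^{\eta(\tau+E)}-1}{\eta}.
\]
Since $e^{\eta E}=Y^{\sigma/(2\tau)}\leq\sqrt Y$, inequality (\ref{eq:bal1}) for a multiple of degree $d$ gives $\|u\|_1\leq16e^{1/4}\tau\sqrt Y$. By the definition of $Y$, we get $\sqrt Y\leq16e^{3/8}\ell<24\ell$. So $E\leq4\sigma\log(24\ell)$, as required.

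For the lower bounds, let $F$ be a certificate for $(z-1)R$ of degree $\nu$. The polynomial $F/(z-1)$ is a multiple of $R$, and its coefficients $1-c_1-\dots-c_k$ are non-negative by (\ref{eq:simplex}). Thus $\nu\geq d+1$.

Next, (\ref{eq:simplex}) gives $|F(z)/z^\nu-1|<1$ for $|z|>1$. So all roots $\zeta$ of $F$ lie in the closed unit disk, and $\arg(F(z)/z^\nu)$ stays in $(-\pi/2,\pi/2)$ on each circle $z=\rho e^{i\omega}$ with $\rho>1$. On such a circle,
\[
\frac{\mathrm d}{\mathrm d\omega}\arg\frac{F(z)}{z^\nu}
=\sum_\zeta\operatorname{Re}\frac{z}{z-\zeta}-\nu
=\frac12\left(\sum_\zeta\frac{\rho^2-|\zeta|^2}{|z-\zeta|^2}-\nu\right).
\]
All terms of the last sum are positive. We keep only those belonging to $\lambda_1,\dots,\lambda_\ell$, integrate over a bounded interval $I\subset\mathbb R$ of length $|I|$, and let $\rho\to1$. The result is
\begin{equation}\label{eq:arc}
\int_Ig(\omega)\dd\omega\leq\nu|I|+2\pi .
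\end{equation}

We apply this near a maximum of $g$. With $\xi=\omega-\theta_j$, formula (\ref{eq:g}) gives
\[
\frac{g_j(\omega)}2\left(\frac1{g_j(\omega+x)}+\frac1{g_j(\omega-x)}\right)
=1+\frac{(1-\cos x)\cos\xi}{\cosh\delta_j-\cos\xi}
\leq1+\frac{x^2}{4\sinh^2(\delta_j/2)}\leq1+\frac{\kappa^2x^2}4 .
\]
Let $g(\omega_0)=\tau$. Using the inequality between the arithmetic and harmonic means and summing over $j$, we obtain
\[
\frac{g(\omega_0+x)+g(\omega_0-x)}2\geq\frac{\tau}{1+\kappa^2x^2/4}.
\]
For $y>0$, inequality (\ref{eq:arc}) with $I=[\omega_0-2y/\kappa,\ \omega_0+2y/\kappa]$ now yields
\[
\nu\geq\frac{\tau\arctan y-\pi\kappa/2}{y}.
\]
Taking $y=(\kappa/\tau)^{1/3}$ and using $\arctan y\geq y-y^3/3$, we get $\nu\geq\tau-(\frac13+\frac\pi2)\sigma\geq\tau-2\sigma$. If $\tau\geq2\kappa$, taking $y=\sqrt3$ gives $\nu\geq\pi\tau/(12\sqrt3)\geq\tau/7$.
\end{proof}

\begin{corollary}\label{cor:individual}
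Assume the hypotheses of Theorem~\ref{thm:main}.
\begin{itemize}
\item[(i)] Fix $r<1$. Uniformly over all systems with $\max_jr_j\leq r$, as $\ell\to\infty$,
\[
\left(\tfrac12-o(1)\right)(d+\tau)\leq\nu\leq(1+o(1))(d+\tau).
\]
\item[(ii)] If $\tau\geq2\kappa$, then
\[
\frac{D+\tau}{9+2\log\ell}\leq\nu\leq\bigl(1+4\log(24\ell)\bigr)(D+\tau).
\]
\end{itemize}
\end{corollary}
\begin{proof}
In (i), $\kappa$ is bounded and $\ell\leq\tau$, so $\sigma\log(24\ell)=O(\tau^{1/3}\log\tau)=o(\tau)$. The claim follows from (\ref{eq:two}).

The upper bound in (ii) follows from (\ref{eq:two}), $d\leq D$ and $\sigma\leq\tau$. For the lower bound, order the roots so that $|\theta_1|\leq\dots\leq|\theta_\ell|$. Obrechkoff's inequality gives $j\leq2|\theta_j|d/\pi$. By (\ref{eq:Dsum}), $D\leq2d\sum_{j=1}^\ell1/j\leq2\nu(1+\log\ell)$. Adding $\tau\leq7\nu$ completes the proof.
\end{proof}

Neither constant in (i) can be improved. The polynomial $R=(z+1/\ell)^\ell$ with $\ell\geq2$ has decreasing coefficients, so $(z-1)R$ is itself a certificate. Here $\nu=\ell+1$, while $d+\tau\geq2\ell$. On the other hand, $\nu>d$ always holds, and $d/\tau$ becomes arbitrarily large as one angle tends to zero. The condition in (ii) holds, for instance, when $\ell\geq2\kappa$ or when a root of $R$ of largest magnitude is repeated.

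\section{Worst-case systems}\label{sec:worst}
We now show that both sums in Theorem~\ref{thm:main} are needed. Theorem~\ref{thm:two} will account for the magnitudes, and the following lemma accounts for the angles.

\begin{lemma}\label{lem:adjoin}
Let $R$ be a monic real polynomial, possibly $R=1$, with all roots in the open unit disk and none in $[0,1)$. For $0<\theta\leq\pi$, let $R_\varepsilon$ be obtained by adjoining the roots $\varepsilon e^{\pm i\theta}$, or the single root $-\varepsilon$ if $\theta=\pi$. Then, for all sufficiently small $\varepsilon>0$,
\[
\nu(R_\varepsilon)\geq\nu(R)+\lceil\pi/\theta\rceil .
\]
\end{lemma}
\begin{proof}
Otherwise, along a sequence $\varepsilon\to0$, there are certificates $F_\varepsilon$ for $(z-1)R_\varepsilon$ of degree $N=\nu(R)+\lceil\pi/\theta\rceil-1$. By (\ref{eq:simplex}), a subsequence converges to a certificate $F$ for $(z-1)R$. Let $z^k$ be the lowest power that appears in $F$. Since $F/z^k$ is also a certificate for $(z-1)R$, we have $k\leq N-\nu(R)$. Hence $k\theta<\pi$ and $k<N$, so the coefficient of $z^k$ in $F$ is negative.

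Take real parts in the identity $\varepsilon^{-k}e^{-ik\theta/2}F_\varepsilon(\varepsilon e^{i\theta})=0$, noting that $\cos((j-k/2)\theta)>0$ for $0\leq j\leq k$. The terms from powers below $k$ are non-positive. Along the subsequence, the term from the power $k$ has a negative limit, and the remaining terms tend to zero. This is a contradiction.
\end{proof}

Starting from $R=1$ and applying the lemma repeatedly, we see that for any prescribed angles there are arbitrarily small magnitudes with $\nu\geq D+1$. Since $D/\ell$ can be arbitrarily large, the coefficient $1$ of the first sum in (\ref{eq:main}) cannot be reduced.

\begin{corollary}\label{cor:worst}
Let $n\geq3$, $0<r<1$ and $0<\theta\leq\pi$. Consider all systems of order $n$ that satisfy Assumption~\ref{ass:H} and have $0<|p_k|\leq r$ and $|\arg p_k|\geq\theta$ for $k\geq2$. Over this class,
\[
\frac{n-1}{10}\left(\frac\pi\theta+\frac{1+r}{1-r}\right)\leq\max\NM\leq3(n-1)\left(\frac\pi\theta+\frac{1+r}{1-r}\right).
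\]
\end{corollary}
\begin{proof}
In this class, $\ell=n-1\geq2$ and $\NM=\nu$. The upper bound follows from Theorem~\ref{thm:main} and (\ref{eq:Dsum}).

Put $a=\ell(1+r)/(1-r)$ and $b=\ell\pi/\theta$. For $R=(z+r)^\ell$ we have $\tau=a\geq2\kappa$, so $\nu\geq a/7$ by Theorem~\ref{thm:two}. If $\theta<\pi$, start from $R=1$ or $R=z+r$, according to the parity of $\ell$, and adjoin $\lfloor\ell/2\rfloor$ pairs with angles $\pm\theta$ using Lemma~\ref{lem:adjoin}. This gives a system in the class with $\nu\geq\lfloor\ell/2\rfloor\pi/\theta\geq b/3$. If $\theta=\pi$, then $\nu>\ell\geq b/3$ for every system in the class. Finally, $\max\{a/7,b/3\}\geq(a+b)/10$.
\end{proof}

\section{Systems with rational pole angles}\label{sec:rational}
We return to the setting of (\ref{eq:product}). Let the poles in the closed upper half-plane be
\begin{equation}\label{eq:rational}
\rho_ke^{2\pi il_k/m_k},\qquad 1=\rho_1\geq\rho_2\geq\dots\geq\rho_{n_p}\geq0,
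\end{equation}
where $n_p\geq2$, $l_1=0$, $m_1=1$, and the fractions $l_k/m_k\in(0,1/2]$ are in lowest terms for $k\geq2$. If $0<\rho_k<1$ for $k\geq2$, then Theorem~\ref{thm:main} gives
\[
\NM\leq\sum_{k=2}^{n_p}\left\lceil\frac{m_k}{2l_k}\right\rceil+3(n-1)\frac{1+\rho_2}{1-\rho_2},
\]
with no divisibility condition.

For example, take a system of order $21$ with the poles $1$ and $\frac12e^{\pm2\pi i/m}$, where $m$ runs over the ten odd primes from $3$ to $31$. The bound (\ref{eq:product}) applies and equals $100\,280\,245\,065$. Here $D=84$ and $T=60$, so Theorem~\ref{thm:main} gives $\NM\leq264$.

For poles very close to the unit circle, (\ref{eq:product}) can be smaller than (\ref{eq:main}). The next theorem contains (\ref{eq:product}) in all cases and is the best possible statement of its kind. Its upper bound uses the construction of~\cite{source}, with least common multiples as the block lengths.

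\begin{theorem}\label{thm:lcm}
Let $H(z)$ satisfy Assumption~\ref{ass:H} and have the poles (\ref{eq:rational}), and put $L_k=\lcm(m_1,\dots,m_k)$.
\begin{itemize}
\item[(i)] If $m_k\nmid L_{k-1}$ for all $k\geq2$, then $\NM\leq L_{n_p}$, with equality when all $\rho_k$ are sufficiently close to $1$.
\item[(ii)] If $m_k\mid L_{k-1}$ for some $k\geq2$, then $\NM=\infty$ whenever $\rho_{k-1}=1>\rho_k>0$.
\end{itemize}
\end{theorem}
\begin{proof}
For (i), define $\Omega_1=1$ and $\Omega_k=\Omega_{k-1}Q_k$, where
\[
Q_k(z)=\frac{z^{L_k}-\rho_k^{L_k}}{z^{L_{k-1}}-\rho_k^{L_{k-1}}}.
\]
Since $m_k\mid L_k$ and $m_k\nmid L_{k-1}$, the polynomial $Q_k$ vanishes at the $k$th pole in (\ref{eq:rational}) and at its conjugate. Thus $A\mid(z-1)\Omega_{n_p}$.

The polynomial $\Omega_k$ is monic of degree $L_k-1$. We claim that its coefficients are decreasing and that the last one is at least $\rho_k^{L_k-1}$. This is clear for $k=1$. The coefficient sequence of $\Omega_k$ consists of $L_k/L_{k-1}$ consecutive copies of that of $\Omega_{k-1}$, each scaled by $\rho_k^{L_{k-1}}$ relative to the previous copy. It is decreasing across the junctions because $\rho_k^{L_{k-1}}\leq\rho_{k-1}^{L_{k-1}-1}$. Its last entry is at least $\rho_k^{L_k-L_{k-1}}\rho_{k-1}^{L_{k-1}-1}\geq\rho_k^{L_k-1}$. The claim follows by induction, and so $(z-1)\Omega_{n_p}$ is a certificate of degree $L_{n_p}$.

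If all $\rho_k=1$, the poles are simple because the $m_k$ are distinct, and Lemma~\ref{lem:reduction} gives $\NM=L_{n_p}$. Suppose certificates of degree $L_{n_p}-1$ existed for magnitudes arbitrarily close to $1$. By (\ref{eq:simplex}), a subsequence would converge to a certificate of that degree for the case where all $\rho_k=1$, which is impossible.

In (ii), either (C1) fails, or $L=L_{k-1}$ and the $L$th power of the $k$th pole lies in $(0,1)$, so that (C2) fails. In both cases Lemma~\ref{lem:reduction} gives $\NM=\infty$.
\end{proof}

\section{Conclusion}\label{sec:conc}
We obtained an explicit bound on the minimal positive Markov realization dimension of every system that satisfies Assumption~\ref{ass:H} and admits such a realization (Theorem~\ref{thm:main}). The bound depends only on the poles, and it also bounds $N^\star$. With given margins in magnitude and angle, it is linear in the system order and matches the worst case of $\NM$ up to an absolute constant (Corollary~\ref{cor:worst}). For individual systems, the peak group delay and the least degree of a multiple with non-negative coefficients give both upper and lower bounds (Theorem~\ref{thm:two}). For rational angles and a given ordering of the magnitudes, the least common multiple of the denominators is the optimal uniform bound whenever one exists (Theorem~\ref{thm:lcm}). We have not determined the best coefficient of the second sum in (\ref{eq:main}), or how much the worst-case dimension can be reduced by leaving the Markov form.

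\end{document}
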